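\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\Sym}{\mathrm{Sym}}

\begin{document}

\title{The information needed by resolute refinements\\ of social choice correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bubboloni and Gori found the arithmetical condition under which the ties of an efficient social choice correspondence can be broken while keeping anonymity within subcommittees and neutrality within subclasses. Assuming that condition, we ask how much must be recorded about the ballots in order to do so. Let $z$ be the size of the largest subclass, and let every subcommittee have at least $(z!)^3$ members. We prove that every efficient resolute rule with those symmetries needs $2^{(1-o(1))z}$ bits to summarize the ballots of some group of voters, and that the exponent is optimal. With a single subclass there is a sharp threshold: polynomially many bits keep all ties within one half of the alternatives, while any smaller fixed fraction has the same exponential cost as resoluteness. We also determine the exponent for every tie size for refinements of the Borda, Copeland, Minimax and Kemeny correspondences. Finally, tallies of the rankings of $k\ge2$ alternatives at a time allow an efficient resolute rule with those symmetries if and only if no prime lies in $(k,z]$.
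\end{abstract}

\section{Introduction}

Suppose that $h\ge 2$ individuals rank $n\ge 2$ alternatives and that a single winner has to be named. The classical social choice correspondences ({\sc scc}s) are efficient, anonymous and neutral, but they produce ties. Breaking those ties amounts to choosing a resolute refinement.

Moulin (1983) showed that an efficient, anonymous, neutral and resolute {\sc scc} exists exactly when $\gcd(h,n!)=1$. Bubboloni and Gori (2016) divide the individuals into subcommittees and the alternatives into subclasses, and require equal treatment only inside each part. Call such {\sc scc}s symmetric. Let $g$ be the greatest common divisor of the sizes of the subcommittees and $z$ be the size of the largest subclass. They prove that an efficient symmetric {\sc scc} has a symmetric resolute refinement if and only if $\gcd(g,z!)=1$. If $g$ is also odd, immunity to the reversal bias can be preserved too.

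Later work treats arbitrary groups and other kinds of outcome (Bubboloni and Gori, 2021), and the ties that cannot be avoided when Moulin's condition fails (Ozkes and Sanver, 2021; Do\u gan and Giritligil, 2022). Xia (2022) shows that anonymous and neutral tie-breaking, wherever it is possible, can be carried out in polynomial time. In all those papers the tie-breaking rule may read the whole preference profile.

The classical {\sc scc}s need much less. The five examined by Bubboloni and Gori (2016), namely Pareto, Borda, Copeland, Minimax and Kemeny, depend only on the table of pairwise comparisons. Ballots can therefore be counted in batches, each batch being replaced by a short report. Breaking ties by an agenda or by a president keeps the reports short. In this paper we ask whether symmetric tie-breaking can do the same.

We measure reports by the compilation complexity of Chevaleyre et al. (2009) and Xia and Conitzer (2010), that is, the number of bits needed to summarize the ballots of a group of individuals without losing the ability to compute the outcome. Those authors evaluate it for particular rules, and it is known to be exponential in $n$ for the single transferable vote. Here we look for its minimum over all the symmetric refinements of a given {\sc scc}, a problem which does not seem to have been considered.

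Assume that $\gcd(g,z!)=1$ and that every subcommittee has at least $(z!)^3$ members. We prove that \emph{every} efficient, symmetric and resolute {\sc scc} has compilation complexity at least $2^{(1-o(1))z}$, however its reports are encoded (Theorems \ref{lower} and \ref{asymptotic}). Conversely, $n2^z\log z$ additional bits always suffice to break ties (Theorem \ref{upper}). The lower bound persists if ties among $(1/2-\varepsilon)z$ alternatives are tolerated, whereas with a single subclass ties can be limited to $n/2$ alternatives using $O(n^2\log n)$ bits. For the Borda, Copeland, Minimax and Kemeny {\sc scc}s we find the exponent for every tolerated size of ties.

We also study reports listing how each subcommittee ranks each set of at most $k\ge 2$ alternatives. Halpern et al. (2024) determine which scoring rules can be computed from data of that type. We show that, under the same assumptions, such reports allow an efficient, symmetric and resolute {\sc scc} exactly when there is no prime in $(k,z]$ (Theorem \ref{tally}).

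The upper bounds and the result on tallies have short proofs, while the lower bound is more demanding. We attach to a {\sc scc} a module for a symmetric group, which records the changes of ballots that never affect the outcome. If reports are short, that module is small modulo every prime. It then contains a vector which behaves like a Condorcet cycle, even though the number of individuals does not allow a true one. Representation theory in characteristic zero is an established tool in voting (Daugherty et al., 2009), but the present problem calls for positive characteristic.

\section{Preliminary definitions and facts}

Logarithms are in base $2$. The symmetric group on a set $X$ is $\Sym(X)$, and $S_m=\Sym(\{1,\dots,m\})$. The letter $\pi$ always denotes a prime.

\subsection{Preference profiles and social choice correspondences}

Let $H=\{1,\dots,h\}$ and $N=\{1,\dots,n\}$. Let $\mathcal L(N)$ be the set of linear orders on $N$ and $\mathcal P=\mathcal L(N)^h$ be the set of profiles. For $q\in\mathcal L(N)$ and $\psi\in S_n$, the order $\psi q$ arises from $q$ by renaming each $x$ as $\psi(x)$. For $p\in\mathcal P$ and $\varphi\in S_h$, the profile $p^{(\varphi,\psi)}$ has $i$-th component $\psi p_{\varphi^{-1}(i)}$. The profile $\bar p$ arises from $p$ by reversing all its components. We write $w_p(x,y)$ for the number of individuals preferring $x$ to $y$.

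A {\sc scc} $C$ assigns a nonempty set $C(p)\subseteq N$ to each $p\in \mathcal P$. A {\sc scc} $C'$ is a \emph{refinement} of $C$ if $C'(p)\subseteq C(p)$ for all $p$. We say that $C$ is
\begin{itemize}
\item[-] \emph{$d$-resolute} if $|C(p)|\le d$ for all $p$, and \emph{resolute} if it is $1$-resolute;
\item[-] \emph{efficient} if $w_p(x,y)=h$ implies $y\notin C(p)$;
\item[-] \emph{immune to the reversal bias} if $|C(p)|=1$ implies $C(\bar p)\ne C(p)$.
\end{itemize}

\subsection{Subcommittees and subclasses}

Fix a partition $Y=\{Y_j\}_{j=1}^s$ of $H$ into subcommittees and a partition $Z=\{Z_l\}_{l=1}^t$ of $N$ into subclasses, and put
\[
h_j=|Y_j|,\qquad g=\gcd(h_1,\dots,h_s),\qquad z=\max_l|Z_l|.
\]
Let $V(Y)\le S_h$ and $W(Z)\le S_n$ be the groups of permutations preserving each part. A {\sc scc} $C$ is \emph{symmetric} if $C(p^{(\varphi,\psi)})=\psi C(p)$ for all $p\in\mathcal P$, $\varphi\in V(Y)$ and $\psi\in W(Z)$. In the terminology of Bubboloni and Gori (2016), this means $Y$-anonymous and $Z$-neutral. Their condition is
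\begin{equation}\label{gcd}
\gcd(g,z!)=1.
\end{equation}

Fix integers $\lambda_j$ with $\sum_j\lambda_jh_j=g$, and give each member of $Y_j$ the \emph{weight} $\lambda_j$. The weight of a set of individuals is the sum of the weights of its members, so that $H$ has weight $g$. If some subcommittee is a singleton, we fix one, call its member the \emph{president}, and give weight $1$ to the president and $0$ to everybody else.

\subsection{Compilation complexity and tallies}

Let $C$ be a {\sc scc} and $K\subseteq H$. Two partial profiles $a,a'\in\mathcal L(N)^K$ are \emph{equivalent} if $C(a,b)=C(a',b)$ for all $b\in\mathcal L(N)^{H\setminus K}$. Let $\kappa(C,K)$ be the number of equivalence classes. The \emph{compilation complexity} of $C$ is
\[
\cc(C)=\max_{K\subseteq H}\log\kappa(C,K).
\]
A report on the ballots of $K$ determines the outcome, together with the remaining ballots, if and only if it separates inequivalent partial profiles. Thus, up to rounding, $\cc(C)$ is the number of bits of an optimal report for the worst $K$.

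If $C$ is symmetric and \eqref{gcd} holds, we define, for every integer $d\ge1$,
\[
\cc_d(C)=\min\{\cc(C'): C'\text{ is a symmetric $d$-resolute refinement of }C\}.
\]

The \emph{$k$-tally} of a profile lists, for every $j$, every $A\subseteq N$ with $|A|\le k$ and every linear order on $A$, how many members of $Y_j$ rank $A$ in that order. A {\sc scc} is \emph{$k$-wise} if it depends only on the $k$-tally.

\subsection{Selectors}

A \emph{selector} $\sigma$ assigns to every profile $p$ and every nonempty $A\subseteq N$ an element $\sigma_p(A)\in A$, in such a way that $\sigma_{p^{(\varphi,\psi)}}(\psi A)=\psi(\sigma_p(A))$ for all $\varphi\in V(Y)$ and $\psi\in W(Z)$. If $C$ is symmetric, then $p\mapsto\{\sigma_p(C(p))\}$ is a symmetric resolute refinement of $C$. That refinement may suffer the reversal bias, but it can be corrected with little further information.

\begin{lemma}\label{selector}
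Let $g$ be odd, $\sigma$ be a selector and $C$ be symmetric and immune to the reversal bias. Then $C$ has a symmetric resolute refinement, immune to the reversal bias, whose value at $p$ is determined by $C(p)$, $C(\bar p)$, $\sigma_p$, $\sigma_{\bar p}$ and the parities of the weights of the sets $\{i:x\succ_{p_i}y\}$ for $x\ne y$.
\end{lemma}

\begin{proof}
Put $x(p)=\sigma_p(C(p))$. Put $y(p)=\sigma_p(C(p)\setminus\{x(p)\})$ if $|C(p)|\ge2$, and $y(p)=x(p)$ otherwise. If $x(p)\ne x(\bar p)$, select $x(p)$. If $x(p)=x(\bar p)$ and $y(p)\ne y(\bar p)$, select $y(p)$.

In the remaining case $x(p)\ne y(p)$, for otherwise $C(p)$ and $C(\bar p)$ would be the same singleton. Since $g$ is odd, exactly one of $x(p),y(p)$ is preferred to the other by a set of odd weight, and we select it. The profiles $p$ and $\bar p$ always fall in the same case and get different winners. Every step commutes with the action of $V(Y)\times W(Z)$.
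\end{proof}

\section{Analysis of some classical {\sc scc}s}\label{classical}

The Pareto {\sc scc} $Par$ selects the alternatives which are not unanimously beaten. The Borda and Minimax {\sc scc}s, $Bor$ and $Min$, select the maximizers of $\sum_{y\ne x}w_p(x,y)$ and of $\min_{y\ne x}w_p(x,y)$, respectively. The Copeland {\sc scc} $Cop$ maximizes the number of strict majority victories minus the number of strict majority defeats. The Kemeny {\sc scc} $Kem$ selects the top alternatives of the orders $q$ maximizing $\sum_{x\succ_qy}w_p(x,y)$. All five are efficient, anonymous and neutral. They depend only on $w_p$, so that each of them satisfies
\begin{equation}\label{pairwise}
\cc(C)\le n^2\log(h+1).
\end{equation}

Their symmetric resolute refinements need not depend only on $w_p$. For $h=5$ and $n=3$, Bubboloni and Gori (2016) find that $Kem$ has two resolute refinements which are anonymous, neutral and immune to the reversal bias. They differ at the profile whose columns, read from the top, are
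\[
p=\begin{bmatrix}1&1&3&2&3\\2&2&2&3&1\\3&3&1&1&2\end{bmatrix}.
\]
Here $w_p(1,2)=w_p(2,3)=w_p(3,1)=3$. The table $w_p$ is thus invariant under the cycle $(123)$, although no collection of five ballots is. In other words, summarizing has created a symmetry that the arithmetical condition had excluded. We will show that, in large committees, every short summary has this defect.

The following fact will be used to locate the winners.

\begin{lemma}\label{majority}
Let $\varnothing\neq T\subseteq S\subseteq N$ and $m=|S|$. Suppose that in $p$ everybody ranks $S$ above $N\setminus S$, and fewer than $h/(m+1)$ individuals fail to rank $T$ above $N\setminus T$. Then $C(p)\subseteq T$ for every $C\in\{Bor,Cop,Min,Kem\}$.
\end{lemma}

\begin{proof}
Let $b$ be the number of exceptional individuals, so that $h-b>mb$. Let $x\in T$ and $y\notin T$. Since everybody ranks $x$ among the first $m$ alternatives, the Borda score of $x$ exceeds that of $y$ by at least $(h-b)-(m-1)b>0$.

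Moreover $w_p(x,y)>h/2$ for all such $x,y$. The Copeland score is then at least $n-2|T|+1$ on $T$ and at most $n-2|T|-1$ outside $T$. An order whose top is outside $T$ has some $y\notin T$ immediately above some $x\in T$, and exchanging them increases its Kemeny score. Finally, some $x\in T$ is ranked first by at least $(h-b)/m>b$ individuals, while the Minimax score of each $y\notin T$ is at most $b$.
\end{proof}

\section{Main problem and results}

\noindent{\bf Main problem.} {\it Assume \eqref{gcd} and let $C$ be a symmetric {\sc scc}. Determine how much information about the ballots is needed by the least demanding symmetric resolute, or $d$-resolute, refinement of $C$.}
\vspace{2mm}

We begin with tallies, for which the answer is again arithmetical.

\begin{theorem}\label{tally}
Assume \eqref{gcd} and let $k\ge2$.
\begin{itemize}
\item[(i)] Suppose that no prime lies in $(k,z]$, or that there is a president. Then every symmetric $k$-wise {\sc scc} $C$ has a symmetric $k$-wise resolute refinement. If $g$ is odd and $C$ is immune to the reversal bias, the refinement can be chosen immune too.
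\item[(ii)] Suppose that $k<\pi\le z$ and $h_j\ge\pi!$ for all $j$. Then no efficient symmetric $k$-wise {\sc scc} is resolute. For $k=2$ and $\pi=3$ it is enough that $h_j\ge2$ for all $j$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The $k$-tally of $p$ determines that of $\bar p$ and the parities in Lemma \ref{selector}. It then suffices to find a selector depending only on the $k$-tally. If there is a president, let $\sigma_p(A)$ be the president's favourite in $A$.

Otherwise, we claim that $W(Z)$ acts freely on the $k$-tallies of profiles. If not, some tally is fixed by an element $\psi$ of prime order $\pi$. Let $T$ be the support of a $\pi$-cycle of $\psi$. Then $\pi\le z$, whence $|T|=\pi\le k$. The linear orders on $T$ fall into $\langle\psi\rangle$-orbits of size $\pi$, and the counts of each subcommittee are constant on those orbits. So $\pi$ divides every $h_j$, against \eqref{gcd}.

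Choose a representative in each orbit of tallies, and let $\psi_p$ be the unique element of $W(Z)$ carrying a representative to the tally of $p$. Then $\sigma_p(A)=\psi_p(\min\psi_p^{-1}A)$ is the required selector.

(ii) Let $T$ consist of $\pi$ alternatives of one subclass and let $\psi$ be a $\pi$-cycle on $T$. By a theorem of Levenshtein (1992), there is a set $Q$ of $(\pi-1)!$ linear orders on $T$ such that each linear order on each $(\pi-1)$-subset of $T$ is the restriction of exactly one element of $Q$. Extend the orders on $T$ to $N$ by appending $N\setminus T$ in a fixed order. Both $Q$ and $\psi Q$ induce the uniform distribution on the orders of every proper subset of $T$, so they give the same counts on all sets of at most $k$ alternatives.

Since $\pi\nmid(\pi-1)!$, our assumptions allow us to write $h_j=u_j(\pi-1)!+v_j\pi$ with integers $u_j,v_j\ge0$. Let $Y_j$ cast $u_j$ copies of $Q$ and $v_j$ copies of the $\langle\psi\rangle$-orbit of an element of $Q$. The resulting profile $p$ has the same $k$-tally as $p^{(id,\psi)}$. If $C$ is efficient, symmetric and $k$-wise, then $\psi C(p)=C(p)\subseteq T$, so that $C(p)=T$.
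\end{proof}

In particular, under \eqref{gcd} and whatever the sizes of the subcommittees, pairwise comparisons suffice to break symmetrically the ties of the five classical {\sc scc}s if and only if $z\le2$ or there is a president.

We now allow arbitrary reports. Put
\[
B(z,d)=\sum_{i>d}\binom zi\le 2^z .
\]

\begin{theorem}\label{upper}
Assume \eqref{gcd} and let $C$ be symmetric.
\begin{itemize}
\item[(i)] For every $d\ge1$, $\cc_d(C)\le\cc(C)+nB(z,d)\log z$.
\item[(ii)] If $g$ is odd and $C$ is immune to the reversal bias, then $C$ has a symmetric resolute refinement $C'$, immune to the reversal bias, with $\cc(C')\le2\cc(C)+n2^{z+1}\log z+n^2$.
\item[(iii)] If there is a president, then $\cc_1(C)\le\cc(C)+\log n!$.
\item[(iv)] If $Z=\{N\}$, then $\cc_{\lfloor n/2\rfloor}(Par)\le n+n\log n!$.
\end{itemize}
\end{theorem}

The proof adapts the classical method of repeated elimination (Moulin, 1983; Ozkes and Sanver, 2021) to weighted counts taken modulo the size of the tie.

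\begin{proof}
(i) Let $A$ be contained in a subclass, with $|A|>d$. For $x\in A$, let $c_p(x,A)\in\{0,\dots,|A|-1\}$ be the residue modulo $|A|$ of the weight of the individuals whose favourite in $A$ is $x$. These residues add up to $g$ modulo $|A|$, and $|A|\nmid g$. Hence they are not all equal, and their maximizers form a nonempty proper subset of $A$.

Intersect $C(p)$ with the first subclass meeting it, and repeat the above reduction until at most $d$ alternatives remain. This defines a symmetric $d$-resolute refinement. A group $K$ needs only to report its equivalence class for $C$ and its contribution to each $c_p(x,A)$. The latter takes at most $\sum_l|Z_l|B(z,d)\log z=nB(z,d)\log z$ bits.

(ii) For $d=1$ the same procedure, started from any nonempty set, is a selector. Apply Lemma \ref{selector}. The group reports the data in (i) for its ballots and for their reversals, along with its contribution to the parities.

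(iii) Select the president's favourite in $C(p)$. The group containing the president adds that ballot to its report.

(iv) Let $A\subseteq Par(p)$ be the set of alternatives ranked first by somebody. If $|A|=1$, select $A$. Otherwise label each $x\in A$ with the residue modulo $n!$ of the weight of the individuals ranking it first. As $|A|$ divides $n!$ but not $g$, the labels are not all equal. Among the nonempty level sets of least size, select the one with the largest label. It has at most $n/2$ elements. A group reports the set of its top alternatives and $n$ residues.
\end{proof}

The main result shows that, for large subcommittees, the exponential terms cannot be avoided. For $\pi\le m\le2\pi-2$, put
\begin{equation}\label{F}
F(\pi,m)=\binom m{\pi-1}-\binom m\pi=\frac{2\pi-m-1}{\pi}\binom m{\pi-1}\ge\frac1\pi\binom m{\pi-1}.
\end{equation}

\begin{theorem}\label{lower}
Let $8\le m\le z$, assume that $h_j\ge(m!)^3$ for all $j$, and let $C$ be symmetric.
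\begin{itemize}
\item[(i)] Let $C$ be efficient and $\pi<\pi'$ be odd primes with $\pi+\pi'\le m$. If $\cc(C)<F(\pi,2\pi-2)-1$, then $|C(p)|\ge\pi$ for some $p$.
\item[(ii)] Let $C$ be a refinement of one of $Bor$, $Cop$, $Min$, $Kem$, and let $m/2+1\le\pi\le m$. If $\cc(C)<F(\pi,m)-1$, then $|C(p)|=\pi$ for some $p$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{asymptotic}
For every $\varepsilon\in(0,1/2)$ there is $z_0$ such that the following statements hold whenever $z\ge z_0$, \eqref{gcd} is satisfied and $h_j\ge(z!)^3$ for all $j$.
\begin{itemize}
\item[(i)] If $C$ is efficient and symmetric and $1\le d\le(1/2-\varepsilon)z$, then
\[
2^{(1-\varepsilon)z}\le\cc_d(C)\le n2^z\log z+\cc(C).
\]
\item[(ii)] If $C\in\{Bor,Cop,Min,Kem\}$ and $1\le d<z$, then
\[
2^{-\varepsilon z}B(z,d)-1\le\cc_d(C)\le nB(z,d)\log z+n^2\log(h+1).
\]
\end{itemize}
\end{theorem}

Thus, under those assumptions and when $n$ and $\log h$ are $2^{o(z)}$, a symmetric resolute refinement of any of the five classical {\sc scc}s costs $2^{(1+o(1))z}$ bits at best. Theorems \ref{lower} and \ref{asymptotic} are proved in Section \ref{appl} by means of the tools of the next section.

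\section{General theory}

\subsection{Fixed vectors in small modules}

We recall some standard facts (Jucys, 1974; Murphy, 1981; see also Kleshchev, 2005, Chapter 2). The Jucys--Murphy elements of $\mathbb Z[S_m]$ are $X_r=\sum_{i<r}(i\ r)$, for $1\le r\le m$. They commute with each other. The transposition $\tau_r=(r\ \,r+1)$ commutes with $X_i$ for $i\ne r,r+1$, and
\begin{equation}\label{hecke}
\tau_rX_r=X_{r+1}\tau_r-1,\qquad \tau_rX_{r+1}=X_r\tau_r+1.
\end{equation}
The \emph{content} of a box of a Young diagram is its column index minus its row index. Every irreducible complex representation of $S_m$ has a basis indexed by the standard tableaux $\mathsf T$ of one shape, on which $X_r$ acts diagonally. Its eigenvalue at $\mathsf T$ is the content $c_{\mathsf T}(r)$ of the box containing $r$.

For $\pi\le m\le2\pi-2$, let $\mathcal W(\pi,m)$ be the set of words with $\pi-1$ letters $1$ and $m-\pi+1$ letters $2$ in which no prefix has more $2$'s than $1$'s. By the ballot theorem, $|\mathcal W(\pi,m)|=F(\pi,m)$.

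The next proposition can be extracted from the known structure of the blocks of weight one of symmetric groups. We give a direct proof, using the intertwining technique of Okounkov and Vershik (1996) and Kleshchev (2005).

\begin{proposition}\label{field}
Let $\pi$ be odd and $\pi\le m\le2\pi-2$. Let $E$ be an $\mathbb F_\pi[S_m]$-module with $\dim E<F(\pi,m)$, and let $\mu:E\to\mathbb F_\pi$ be a nonzero $S_m$-invariant linear form. Then some $v\in E$ with $\mu(v)=1$ is fixed by $S_m$.
\end{proposition}

\begin{proof}
The conditions on $v$ form a linear system, so we may extend scalars to the algebraic closure of $\mathbb F_\pi$. For $a=(a_1,\dots,a_m)$, let $E[a]$ be the largest subspace on which every $X_r-a_r$ is nilpotent. Then $E=\bigoplus_aE[a]$. Say that $a$ \emph{occurs} if $E[a]\ne0$. Assuming that there is no vector as in the statement, we show that at least $F(\pi,m)$ sequences occur, which is a contradiction.

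\smallskip
\emph{Step 1. Every occurring sequence is the content sequence of a standard tableau, reduced modulo $\pi$.} Let $a$ not be of that form. For each standard tableau $\mathsf T$ with $m$ boxes, choose $r_{\mathsf T}$ with $a_{r_{\mathsf T}}\ne c_{\mathsf T}(r_{\mathsf T})$ in the field. The element $\prod_{\mathsf T}(X_{r_{\mathsf T}}-c_{\mathsf T}(r_{\mathsf T}))$ annihilates every irreducible complex representation, so it is zero in $\mathbb Z[S_m]$. It acts invertibly on $E[a]$, whence $E[a]=0$.

\smallskip
\emph{Step 2. Let $\tau_ra$ be $a$ with the entries $r$ and $r+1$ exchanged. If $a$ occurs and $a_r-a_{r+1}\ne\pm1$, then $\tau_ra$ occurs.} Put $\Delta_r=X_r-X_{r+1}$ and $\theta_r=\tau_r\Delta_r+1$. From \eqref{hecke} we get
\[
\theta_rX_r=X_{r+1}\theta_r,\qquad\theta_rX_{r+1}=X_r\theta_r,\qquad\theta_r^2=1-\Delta_r^2,
\]
and $\theta_r$ commutes with the other $X_i$. Hence $\theta_r$ always maps $E[a]$ into $E[\tau_ra]$, and it does so injectively if $a_r-a_{r+1}\ne\pm1$.

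\smallskip
\emph{Step 3. The sequence $\omega=(0,1,\dots,m-1)$ occurs, and so does $\tau_r\omega$ for some $r$.} Since $\mu(X_rv)=(r-1)\mu(v)$, the form $\mu$ vanishes on $E[a]$ for $a\ne\omega$. So it does not vanish on $E[\omega]$, and by our assumption some $\tau_r$ does not fix $E[\omega]$ pointwise.

Suppose that $E[\tau_r\omega]=0$. Then $\theta_r$ vanishes on $E[\omega]$. On that space $\Delta_r$ has $-1$ as its only eigenvalue, so $\tau_r$ acts there as $-\Delta_r^{-1}$, whose only eigenvalue is $1$. As $\tau_r^2=1$ and $\pi$ is odd, $\tau_r$ is the identity on $E[\omega]$, a contradiction.

\smallskip
\emph{Step 4. The index in Step 3 is $r=\pi-1$.} The boxes that can be added to the shape $(u)$, for $u\ge1$, have contents $u$ and $-1$. Those that can be added to $(\pi-1,u-\pi+1)$, for $\pi\le u\le2\pi-3$, have contents $u-\pi$, $\pi-1$ and $-2$. By induction, a standard tableau with $u\le 2\pi-2$ boxes whose content sequence is congruent to $(0,\dots,u-1)$ has shape $(u)$, or has $u\ge\pi$ and shape $(\pi-1,u-\pi+1)$.

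By Step 1, some standard tableau has a content sequence beginning with $(0,\dots,r-2,r)$ modulo $\pi$. Its first content is $0$, so $2\le r\le m-1\le 2\pi-3$. Apply the previous remark with $u=r-1$. For the first shape we get $r\equiv-1$, that is, $r=\pi-1$. For the second we get $r\equiv-1$ or $r\equiv-2$ with $\pi+1\le r\le2\pi-3$, which is impossible.

\smallskip
\emph{Step 5. Counting.} Write $\mathcal W=\mathcal W(\pi,m)$. For $w\in\mathcal W$, let $a(w)\in\mathbb F_\pi^m$ be obtained by replacing the $i$-th letter $1$ with $i-1$ and the $i$-th letter $2$ with $i-2$. Then $\omega=a(w_0)$ and $\tau_{\pi-1}\omega=a(w_1)$, where
\[
w_0=1^{\pi-1}\,2^{m-\pi+1},\qquad w_1=1^{\pi-2}\,2\,1\,2^{m-\pi}.
\]
Suppose that a prefix with $\alpha$ letters $1$ and $\beta$ letters $2$ can be continued within $\mathcal W$ by either letter. Then $0\le\beta<\alpha\le\pi-2$, and the two possible next entries differ by
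\[
\alpha-\beta+1\in\{2,\dots,\pi-1\}.
\]
In particular, $w\mapsto a(w)$ is injective. Moreover, that difference is $\pm1$ modulo $\pi$ only for the prefix $1^{\pi-2}$.

Call a \emph{move} the replacement of two consecutive letters $12$ by $21$, provided the word stays in $\mathcal W$. A move never produces $w_0$. If a move takes $w\ne w_0$ to $w'$, then by Step 2 the sequence $a(w)$ occurs if and only if $a(w')$ does. Repeated moves take any word to one admitting no move. In such a word each factor $12$ is preceded by equally many $1$'s and $2$'s, so the word is $(12)^{m-\pi+1}1^{2\pi-2-m}$. Hence moves connect $\mathcal W\setminus\{w_0\}$. Since $a(w_0)$ and $a(w_1)$ occur, all the $F(\pi,m)$ sequences $a(w)$ occur.
\end{proof}

We need a version over the integers, in which torsion is allowed.

\begin{proposition}\label{integral}
Let $\pi$ be odd and $\pi\le m\le2\pi-2$. Let $M$ be a finitely generated $\mathbb Z[S_m]$-module with $\dim M/\pi M<F(\pi,m)$, and let $\mu:M\to\mathbb Z$ be a surjective $S_m$-invariant homomorphism. Then every $\psi\in S_m$ fixes some $v\in M$ with $\pi\nmid\mu(v)$.
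\end{proposition}

\begin{proof}
Let $M_0=\ker\mu$. We construct, for every $i\ge0$, an element $v_i$ with $\mu(v_i)=1$ which is fixed by $S_m$ modulo $\pi^iM_0$. Any $v_0$ with $\mu(v_0)=1$ will do. Given $v_i$, the subgroup $L=\mathbb Zv_i\oplus\pi^iM_0$ is a submodule, and
\[
\dim L/\pi L=1+\dim\pi^iM_0/\pi^{i+1}M_0\le1+\dim M_0/\pi M_0=\dim M/\pi M.
\]
Proposition \ref{field}, applied to $L/\pi L$, gives $v_{i+1}\in v_i+\pi^iM_0$ which is fixed modulo $\pi L\cap M_0=\pi^{i+1}M_0$.

In the finitely generated abelian group $M_0/(\psi-1)M_0$, all the elements $(\psi-1)v_i$ have the same class. That class is divisible by every power of $\pi$, so it has finite order $c$ with $\pi\nmid c$. Thus $c(\psi-1)v_0=(\psi-1)u$ for some $u\in M_0$, and we take $v=cv_0-u$.
\end{proof}

\subsection{The modules of a symmetric {\sc scc}}\label{modules}

In this subsection and the next, $C$ is a symmetric {\sc scc} and $S$ is a set of $m$ alternatives contained in one subclass. Put
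\[
\ell=2^m,\qquad h_*=5\ell\,(m!)^2,
\]
and assume that $h_j\ge h_*$ for all $j$.

Let $R$ be the set of the $m!$ orders which rank $S$ first and then $N\setminus S$ in increasing order. The group $\Sym(S)\le W(Z)$ acts freely on $R$, and it acts on the free abelian group $\mathbb Z^R$ with basis $R$. For $x\in\mathbb R^R$, let $\mu(x)$ be the sum of the coordinates and $\|x\|$ be the maximum norm.

A collection of ballots from $R$ is described by its \emph{histogram}, a nonnegative vector of $\mathbb Z^R$. By symmetry, the value of $C$ at a profile in $R^h$ depends only on the histograms $a_1,\dots,a_s$ of the subcommittees. We denote it by $C(a_1,\dots,a_s)$.

Fix $K_j\subseteq Y_j$ with $|K_j|=\ell$. Partial profiles in $R^{K_j}$ with the same histogram are equivalent, so we obtain an equivalence relation $\sim_j$ on the histograms of sum $\ell$. It has at most $\kappa(C,K_j)$ classes and it has two further properties.
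\begin{itemize}
\item[(a)] If $b\sim_jb'$ and $\psi\in\Sym(S)$, then $\psi b\sim_j\psi b'$. Indeed, one can rename the alternatives in the ballots of $H\setminus K_j$ too.
\item[(b)] If $b\sim_jb'$ and $a_j\ge b$ coordinatewise, then replacing $a_j$ with $a_j-b+b'$ does not change $C(a_1,\dots,a_s)$. Indeed, the ballots in $b$ can be assigned to $K_j$.
\end{itemize}
Let $G_j=\{b'-b:b\sim_jb'\}$, let $\Lambda_j$ be the subgroup generated by $G_j$, and put
\[
M_j=\mathbb Z^R/\Lambda_j.
\]
Note that $0\in G_j=-G_j$ and that the elements of $G_j$ have norm at most $\ell$. By (a), $M_j$ is a $\mathbb Z[\Sym(S)]$-module, and $\mu$ induces a surjective invariant homomorphism $M_j\to\mathbb Z$. A similar passage from a small memory to a quotient of a lattice is used for data streams by Ganguly (2008) and Li et al. (2014).

\begin{lemma}\label{rank}
Let $1\le D\le\ell$ be an integer. If $\log\kappa(C,K_j)<D-1$, then $\dim M_j/\pi M_j<D$ for every prime $\pi$.
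\end{lemma}

\begin{proof}
Otherwise some $q_1,\dots,q_D\in R$ have independent images in $M_j/\pi M_j$. For $I\subseteq\{1,\dots,D-1\}$, the histograms $\sum_{i\in I}q_i+(\ell-|I|)q_D$ then have distinct images. They are pairwise inequivalent, so $\kappa(C,K_j)\ge2^{D-1}$.
\end{proof}

\subsection{From fixed vectors to ties}

An element of $M_j$ may involve negative numbers of ballots, and so may the chain of replacements witnessing an equality in $M_j$. To return to actual profiles we use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): {\it in a real normed space of dimension $D$, finitely many vectors of norm at most $1$ and with sum zero can be ordered so that all the partial sums have norm at most $D$.}

\begin{proposition}\label{tie}
Let $\gamma\in\Sym(S)$ have order $e$ and let $q\in R$. Suppose that, for every $j$, $\gamma$ fixes some $v\in M_j$ with $\gcd(\mu(v),e)=1$. Then there is $p\in R^h$ with $\gamma C(p)=C(p)$ in which at most $h_*$ members of each subcommittee have a preference outside the orbit $\langle\gamma\rangle q$.
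\end{proposition}

\begin{proof}
Fix $j$ and let $L=\{x\in\mathbb Z^R:\gamma x-x\in\Lambda_j\}$. For $q'\in R$, the orbit sum $o(q')=\sum_{i=0}^{e-1}\gamma^iq'$ has norm $1$ and sum $e$. Let $L'$ be the subgroup generated by $G_j$ and the orbit sums. Then $L'\subseteq L$ and $\mu(L')\subseteq e\mathbb Z$. The all-ones vector $\mathbf 1$ belongs to $L'$.

Lifting a suitable multiple of $v$, we get $x\in L$ with $\mu(x)\equiv h_j\pmod e$. We have
\[
ex=\sum_{i=0}^{e-1}\gamma^ix-\sum_{i=0}^{e-1}(\gamma^ix-x)\in L'.
\]
Hence $x$ is a real linear combination of at most $m!$ of the given generators of $L'$, each of norm at most $\ell$. Subtracting the integer parts of the coefficients changes $x$ by an element of $L'$, so we may assume that $\|x\|\le m!\,\ell$.

The vector $y=x+4m!\,\ell\,\mathbf 1$ lies in $L$ and has all its coordinates between $3m!\,\ell$ and $5m!\,\ell$. Thus $\mu(y)\le h_*\le h_j$, and $\mu(y)\equiv h_j\pmod e$. Therefore
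\[
a_j=y+\frac{h_j-\mu(y)}e\,o(q)
\]
is a histogram of sum $h_j$ which belongs to $L$, has all its coordinates at least $3m!\,\ell$, and contains at most $h_*$ ballots outside $\langle\gamma\rangle q$.

Write $\gamma a_j-a_j=u_1+\dots+u_\nu$ with $\nu\ge1$ and $u_i\in G_j$, and let $\bar u$ be the mean of the $u_i$. The vectors $u_i-\bar u$ have sum zero and norm at most $2\ell$. By the Steinitz lemma we can order them so that, for every $i$, the vector $a_j+u_1+\dots+u_i$ is within distance $2m!\,\ell$ of $a_j+i\bar u$. The latter is a convex combination of $a_j$ and $\gamma a_j$, so its coordinates are at least $3m!\,\ell$. All the coordinates of $a_j+u_1+\dots+u_i$ are then at least $\ell$, and property (b) applies at each step. Hence $a_j$ can be replaced by $\gamma a_j$ without changing the outcome, whatever the histograms of the other subcommittees.

Doing so for one subcommittee after the other, we obtain
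\[
C(a_1,\dots,a_s)=C(\gamma a_1,\dots,\gamma a_s)=\gamma C(a_1,\dots,a_s).\qedhere
\]
\end{proof}

\section{Some applications}\label{appl}

\subsection{Proof of Theorem \ref{lower}}

For $m\ge8$ we have $5(m+1)2^m<m!$, by induction from $11520<40320$. Therefore
\begin{equation}\label{size}
(m+1)h_*<(m!)^3\le h_j\quad\text{for all }j.
\end{equation}

(i) Since $8\le\pi+\pi'\le m$, we may replace $m$ by $\pi+\pi'$. Inside a largest subclass choose disjoint sets $T$ and $T'$ of sizes $\pi$ and $\pi'$, and put $S=T\cup T'$. Let $\psi$ be a $\pi$-cycle on $T$ and $\psi'$ be a $\pi'$-cycle on $T'$. Put $D=F(\pi,2\pi-2)\le\ell$ and fix $j$. By Lemma \ref{rank}, both $M_j/\pi M_j$ and $M_j/\pi'M_j$ have dimension less than $D$.

Choose $T\subseteq S'\subseteq S$ with $|S'|=2\pi-2$. Proposition \ref{integral}, applied to $\Sym(S')$, gives $v\in M_j$ fixed by $\psi$ with $\pi\nmid\mu(v)$.

Since $\pi'\ge\pi+2$, we have $\pi'\le m\le2\pi'-2$. Appending $\pi'-\pi$ letters $1$ and then two letters $2$ embeds $\mathcal W(\pi,2\pi-2)$ in $\mathcal W(\pi',m)$, so $D\le F(\pi',m)$. Proposition \ref{integral}, applied to $\Sym(S)$ and $\pi'$, gives $v'\in M_j$ fixed by $\psi'$ with $\pi'\nmid\mu(v')$.

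As $\psi$ and $\psi'$ commute, both fix
\[
v''=\sum_{i=0}^{\pi'-1}(\psi')^iv+\sum_{i=0}^{\pi-1}\psi^iv',
\]
and $\mu(v'')=\pi'\mu(v)+\pi\mu(v')$ is coprime to $\pi\pi'$. Proposition \ref{tie} then applies to $\gamma=\psi\psi'$ and gives $p\in R^h$ with $\gamma C(p)=C(p)$. By efficiency, $C(p)\subseteq S$. Being nonempty and invariant under $\gamma$, the set $C(p)$ contains $T$ or $T'$.

(ii) Here $\pi\ge5$ and $\pi\le m\le2\pi-2$. Choose $T\subseteq S$ inside a largest subclass, with $|T|=\pi$ and $|S|=m$. Let $\gamma$ be a $\pi$-cycle on $T$, and let $q\in R$ rank $T$ first. By Lemma \ref{rank} with $D=F(\pi,m)$ and Proposition \ref{integral}, the hypothesis of Proposition \ref{tie} holds. In the resulting profile $p$, at most $sh_*$ individuals fail to rank $T$ first, and $sh_*<h/(m+1)$ by \eqref{size}. Lemma \ref{majority} gives $C(p)\subseteq T$, and invariance under $\gamma$ gives $C(p)=T$.\qed

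\subsection{Proof of Theorem \ref{asymptotic}}

The upper bounds follow from Theorem \ref{upper}(i) and \eqref{pairwise}. For the lower bounds we apply Theorem \ref{lower}, with $m=z$, to an arbitrary symmetric $d$-resolute refinement of $C$.

(i) By the prime number theorem, for large $z$ there are odd primes $\pi<\pi'$ in the interval $((1/2-\varepsilon/4)z,\,z/2]$. Since $d<\pi$ and refinements of $C$ are efficient,
\[
\cc_d(C)\ge F(\pi,2\pi-2)-1\ge\frac{4^{\pi-1}}{\pi(2\pi-1)}-1\ge\frac{2^{(1-\varepsilon/2)z}}{4z^2}-1.
\]
For large $z$ this is at least $2^{(1-\varepsilon)z}$.

(ii) Let $\mathrm{Ent}$ be the binary entropy function, and recall that
\[
\frac{2^{z\,\mathrm{Ent}(i/z)}}{z+1}\le\binom zi\le2^{z\,\mathrm{Ent}(i/z)}.
\]
Choose $\eta>0$ such that $\mathrm{Ent}$ varies by at most $\varepsilon/2$ on subintervals of $[0,1]$ of length at most $\eta$. Put $d'=\max\{d,\lceil z/2\rceil\}$, so that $B(z,d)\le z\binom z{d'}$.

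If $d'+\eta z>z$, then $B(z,d)\le z2^{\varepsilon z/2}$ and the claimed lower bound is negative for large $z$. Otherwise, for $z$ large independently of $d$, the prime number theorem gives a prime $\pi\in(d',d'+\eta z]$. Then $d<\pi$ and $z/2+1\le\pi\le z$, so by \eqref{F}
\[
\cc_d(C)+1\ge F(\pi,z)\ge\frac1z\binom z{\pi-1}\ge\frac{2^{-\varepsilon z/2}}{z(z+1)}\binom z{d'}\ge\frac{2^{-\varepsilon z/2}}{z^2(z+1)}B(z,d).
\]
For large $z$ this is at least $2^{-\varepsilon z}B(z,d)$.\qed

\subsection{Anonymous and neutral {\sc scc}s}

Let $Y=\{H\}$, $Z=\{N\}$ and $h=(n!)^3+1$. Moulin's condition holds and $\log h=O(n\log n)$. By Theorem \ref{asymptotic}(i), no family of efficient, anonymous, neutral and resolute {\sc scc}s, defined for all the pairs $(h,n)$ satisfying Moulin's condition, has compilation complexity polynomial in $n$ and $\log h$. By Theorem \ref{upper}(iii), exempting a single individual from anonymity removes the obstruction.

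Theorems \ref{upper}(iv) and \ref{asymptotic}(i) give the threshold at one half. For instance, take $n=60$ and $h$ as above. Fewer than $17000$ bits suffice for an efficient, anonymous and neutral {\sc scc} which never selects more than $30$ alternatives. By Theorem \ref{lower}(i) with the primes $29$ and $31$, one which never selects more than $28$ needs over $2\cdot10^{14}$ bits.

Some assumption on the number of individuals is unavoidable, because $\cc(C)\le h\log n!$ for every $C$. A lower bound of $2^{(1-o(1))n}$ thus requires $h\ge2^{(1-o(1))n}$. Our proof uses $h\ge(n!)^3$, and for smaller committees Theorem \ref{lower} can be applied with a smaller $m$. We do not know whether the full bound already holds for some $h=2^{O(n)}$.

\vspace{8mm}
\noindent{\Large\bf References}
\vspace{2mm}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Bubboloni, D., Gori, M., 2016. Resolute refinements of social choice correspondences. Mathematical Social Sciences 84, 37-49. arXiv:1506.06069.

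Bubboloni, D., Gori, M., 2021. Breaking ties in collective decision-making. Decisions in Economics and Finance 44, 411-457.

Chevaleyre, Y., Lang, J., Maudet, N., Ravilly-Abadie, G., 2009. Compiling the votes of a subelectorate. Proceedings of IJCAI 2009.

Daugherty, Z., Eustis, A.K., Minton, G., Orrison, M.E., 2009. Voting, the symmetric group, and representation theory. American Mathematical Monthly 116, 667-687.

Do\u gan, O., Giritligil, A.E., 2022. Anonymous and neutral social choice: a unified framework for existence results, maximal domains and tie-breaking. Review of Economic Design 26, 469-489.

Ganguly, S., 2008. Lower bounds on frequency estimation of data streams. Proceedings of CSR 2008.

Grinberg, V.S., Sevast'yanov, S.V., 1980. Value of the Steinitz constant. Functional Analysis and Its Applications 14, 125-126.

Halpern, D., Hossain, S., Tucker-Foltz, J., 2024. Computing voting rules with elicited incomplete votes. arXiv:2402.11104.

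Jucys, A.-A.A., 1974. Symmetric polynomials and the center of the symmetric group ring. Reports on Mathematical Physics 5, 107-112.

Kleshchev, A., 2005. {\it Linear and projective representations of symmetric groups}. Cambridge University Press.

Levenshtein, V.I., 1992. On perfect codes in deletion and insertion metric. Discrete Mathematics and Applications 2, 241-258.

Li, Y., Nguyen, H.L., Woodruff, D.P., 2014. Turnstile streaming algorithms might as well be linear sketches. Proceedings of STOC 2014.

Moulin, H., 1983. {\it The strategy of social choice}. North-Holland.

Murphy, G.E., 1981. A new construction of Young's seminormal representation of the symmetric groups. Journal of Algebra 69, 287-297.

Okounkov, A., Vershik, A., 1996. A new approach to representation theory of symmetric groups. Selecta Mathematica 2, 581-605.

Ozkes, A.I., Sanver, M.R., 2021. Anonymous, neutral, and resolute social choice revisited. Social Choice and Welfare 57, 97-113.

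Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.

Xia, L., Conitzer, V., 2010. Compilation complexity of common voting rules. Proceedings of AAAI 2010.

\endgroup
\end{document}
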